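# A short convergence proof for the Householder gradient methods in hypergraph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the convergence theorem of Zhang, Chang, Ge and Sheng for their constraint preserving algorithm for *Z*-eigenpairs of the compact Laplacian tensor. With safeguarded sufficient descent directions and Wolfe step sizes, the gradients tend to zero and every accumulation point is a *Z*-eigenvector. By symmetry, the Householder update moves an iterate by at most twice the length of the straight step. This fact reduces the theorem to two lines of the classical estimate of Wolfe and Zoutendijk. Besides, one identity along the search curve shows that Wolfe step sizes exist. It also extends the theorem to Armijo backtracking with initial trial steps bounded away from zero.

**Keywords** Householder transform · Tensor eigenvalue · Wolfe conditions · Global convergence · Hypergraph partitioning

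## 1 Introduction

Many clustering problems involve affinities among several objects at once, and these are naturally recorded by a weighted hypergraph. Spectral methods for partitioning it rest on the tensor eigenvalues of Qi [10] and Lim [8]. Hu and Qi [7] introduced a Laplacian tensor and an algebraic connectivity for even-uniform hypergraphs. Chen et al. [5] defined the Fiedler vector of such a hypergraph and reduced its computation to minimizing a homogeneous polynomial on the unit sphere.

Several algorithms for problems of this type keep their iterates on the sphere. Chen et al. [4] and Chang et al. [2] used the Cayley transform with a backtracking search. Chang et al. [3] combined it with conjugate gradient (CG) directions and the Wolfe conditions. Yu et al. [13] analyzed a gradient method through a lower bound on its step sizes. Sato [11] proved a Zoutendijk theorem on manifolds, for tangent directions and under assumptions on a retraction and a transport map.

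Zhang et al. [14] proposed a Householder update, whose search directions need not be tangent to the sphere. Their main result [14, Theorem 4] states that the gradients tend to zero and that all accumulation points are *Z*-eigenvectors for the limit of the objective values. Their proof, the only one known to us, is by contradiction. It extracts three nested subsequences, applies a mean value argument to a rejected trial step, and passes to the limit in an explicit formula for the update.

In this paper, we prove that theorem directly (Theorem 2). We need only one fact about the update: the old and new iterates are equally far from the vector that defines the reflection (Lemma 1). The proof uses no explicit formula for the search curve, no derivative along it, and no rejected trial step. In particular, the triangle inequality replaces the kind of displacement computation made for the Cayley transform in [2, Lemma 4.2]. The summation argument that follows is not new. It is due to Wolfe [12] and Zoutendijk [15], see [9, Theorem 3.2], and its closest precedents on the sphere are [3, 13]. We write it out in full.

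The line search in [14] can be read in two ways. The algorithm imposes both Wolfe conditions, whereas the proof treats the search as Armijo backtracking. We cover the second reading too (Theorem 3), for initial trial steps bounded away from zero. The proof in [14] uses this bound implicitly, and it cannot simply be omitted. As in [14], the limiting *Z*-eigenvalue is not claimed to be the smallest one.

The paper is arranged as follows. Section 2 fixes the notation. Section 3 studies the Householder update and states the algorithm. Section 4 proves convergence, and Sect. 5 concludes.

## 2 Some preliminaries

In this section, we recall the eigenvalue problem and three elementary properties of its objective function.

For a real symmetric tensor $\mathcal T=(t_{i_1\dots i_k})$ of order $k$, write

$$(\mathcal T\mathbf y^{k-1})_i=\sum_{i_2,\dots,i_k}t_{ii_2\dots i_k}y_{i_2}\cdots y_{i_k},\qquad \mathcal T\mathbf y^k=\mathbf y^T(\mathcal T\mathbf y^{k-1}).$$

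**Definition 1** ([8, 10]) A real unit vector $\mathbf y$ with $\mathcal T\mathbf y^{k-1}=\lambda\mathbf y$ is a *Z*-eigenvector of $\mathcal T$ associated with the *Z*-eigenvalue $\lambda$.

Let $\mathcal L_C$ be the compact Laplacian tensor [5] of an even-uniform weighted hypergraph with $n$ vertices and edges of size $k$. It is a real symmetric tensor of order $k$ and dimension $n-1$, and we use nothing else about it. The problem is

$$\min\ f(\mathbf y)=\frac{\mathcal L_C\mathbf y^k}{\|\mathbf y\|^k}\qquad\text{s.t.}\quad \mathbf y\in\mathbb S^{n-2}=\{\mathbf y\in\mathbb R^{n-1}:\|\mathbf y\|=1\}. \tag{1}$$

The function $f$ is smooth away from the origin. Its gradient $\mathbf g=\nabla f$ satisfies

$$\mathbf g(\mathbf y)=k\big(\mathcal L_C\mathbf y^{k-1}-(\mathcal L_C\mathbf y^k)\,\mathbf y\big),\qquad \mathbf y\in\mathbb S^{n-2}. \tag{2}$$

Hence a unit vector with $\mathbf g(\mathbf y)=\mathbf 0$ is a *Z*-eigenvector associated with $f(\mathbf y)$.

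The right-hand side of (2) is a polynomial map, so it is Lipschitz on the closed unit ball. Thus there is $L>0$ such that

$$\|\mathbf g(\mathbf y)-\mathbf g(\mathbf z)\|\le L\|\mathbf y-\mathbf z\|,\qquad \mathbf y,\mathbf z\in\mathbb S^{n-2}. \tag{3}$$

Finally, differentiating $f(t\mathbf y)=f(\mathbf y)$ in $t$ and in $\mathbf y$ gives

$$\mathbf g(\mathbf y)^T\mathbf y=0,\qquad t\,\mathbf g(t\mathbf y)=\mathbf g(\mathbf y),\qquad \mathbf y\ne\mathbf 0,\ t>0. \tag{4}$$

## 3 The Householder update and the constraint preserving algorithm

In this section, we bound the displacement of the update, show that Wolfe step sizes exist, and state the algorithm.

Let $\mathbf y_c\in\mathbb S^{n-2}$ and $\mathbf g_c=\mathbf g(\mathbf y_c)$, and let $\mathbf p_c$ satisfy $\mathbf g_c^T\mathbf p_c<0$. For $\alpha\ge0$, the update of [14] is

$$\mathbf y_{c+1}(\alpha)=R\,\mathbf y_c,\qquad R=\frac{2\mathbf v\mathbf v^T}{\mathbf v^T\mathbf v}-I,\qquad \mathbf v=\mathbf y_c+\alpha\mathbf p_c. \tag{5}$$

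Here $\mathbf v\neq\mathbf 0$, because $\mathbf v=\mathbf y_c$ for $\alpha=0$ and $\mathbf g_c^T\mathbf v=\alpha\mathbf g_c^T\mathbf p_c<0$ for $\alpha>0$.

**Lemma 1** *For every $\alpha\ge0$, we have $\mathbf y_{c+1}(\alpha)\in\mathbb S^{n-2}$ and*

$$\|\mathbf y_{c+1}(\alpha)-\mathbf y_c\|\le2\alpha\|\mathbf p_c\|. \tag{6}$$

*Proof* The matrix $R$ is orthogonal and fixes $\mathbf v$. So $R\mathbf y_c$ is a unit vector, and $\|R\mathbf y_c-\mathbf v\|=\|\mathbf y_c-\mathbf v\|=\alpha\|\mathbf p_c\|$. The triangle inequality gives (6). □

For $\rho\in(0,2)$ and $\bar\sigma\in[\rho/2,1)$, the Wolfe conditions of [14] are the Armijo condition

$$f(\mathbf y_{c+1}(\alpha))-f(\mathbf y_c)\le\rho\alpha\,\mathbf g_c^T\mathbf p_c \tag{7}$$

and the curvature condition

$$\mathbf g(\mathbf y_{c+1}(\alpha))^T\mathbf p_c\ge\bar\sigma\,\mathbf g_c^T\mathbf p_c. \tag{8}$$

The next two lemmas show that these conditions can be met. They are not used in the proof of Theorem 2. The identity in Lemma 2 is implicit in equations (30) and (40) of [14], and a related formula for the Cayley transform is [3, Lemma 3.3]. We derive it directly from homogeneity.

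**Lemma 2** *Let $\hat f(\alpha)=f(\mathbf y_{c+1}(\alpha))$. Then, for every $\alpha\ge0$,*

$$(1-\alpha^2\|\mathbf p_c\|^2)\,\hat f'(\alpha)=2\,\mathbf g(\mathbf y_{c+1}(\alpha))^T\mathbf p_c. \tag{9}$$

*Proof* Put $s=\mathbf y_c^T\mathbf p_c$ and $q=\|\mathbf p_c\|^2$, so that $\|\mathbf v\|^2=1+2\alpha s+\alpha^2q$. Clearing the denominator in (5), set

$$\mathbf w(\alpha)=\|\mathbf v\|^2\mathbf y_{c+1}(\alpha)=(1-\alpha^2q)\,\mathbf y_c+2\alpha(1+\alpha s)\,\mathbf p_c .$$

Then $\hat f=f(\mathbf w)$ and $\mathbf w'=-2\alpha q\,\mathbf y_c+(2+4\alpha s)\mathbf p_c$. Eliminating $\mathbf y_c$ gives

$$(1-\alpha^2q)\,\mathbf w'+2\alpha q\,\mathbf w=2\|\mathbf v\|^2\mathbf p_c .$$

Take the inner product with $\mathbf g(\mathbf w)$. Since $\mathbf g(\mathbf w)^T\mathbf w=0$ and $\|\mathbf v\|^2\mathbf g(\mathbf w)=\mathbf g(\mathbf y_{c+1}(\alpha))$ by (4), we obtain (9). □

**Lemma 3** *There exists $\xi_c\in(0,1/\|\mathbf p_c\|)$ such that (8) holds at $\alpha=\xi_c$ and (7) holds for all $\alpha\in(0,\xi_c]$.*

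*Proof* The continuous function $h(\alpha)=\mathbf g(\mathbf y_{c+1}(\alpha))^T\mathbf p_c$ satisfies $h(0)=\mathbf g_c^T\mathbf p_c<0$, and $h(1/\|\mathbf p_c\|)=0$ by (9). Let $\xi_c\in(0,1/\|\mathbf p_c\|)$ be the first point where $h=\bar\sigma\mathbf g_c^T\mathbf p_c$. Then (8) holds at $\xi_c$. On $[0,\xi_c]$ we have $h\le\bar\sigma\mathbf g_c^T\mathbf p_c<0$ and $0<1-\alpha^2\|\mathbf p_c\|^2\le1$. Hence (9) gives

$$\hat f'(\alpha)\le2h(\alpha)\le2\bar\sigma\,\mathbf g_c^T\mathbf p_c\le\rho\,\mathbf g_c^T\mathbf p_c .$$

Integrating from $0$ yields (7). □

We can now state the algorithm.

---

**Algorithm 1** Constraint preserving algorithm of [14].

**Step 0.** Choose $\rho\in(0,2)$, $\bar\sigma\in[\rho/2,1)$, $\eta>0$, $\kappa\in(0,1)$ and $\mathbf y_1\in\mathbb S^{n-2}$. Set $c=1$.

**Step 1.** Compute $\lambda_c=f(\mathbf y_c)$ and $\mathbf g_c$. If $\mathbf g_c=\mathbf 0$, stop. Otherwise choose $\mathbf p_c$ with $\mathbf g_c^T\mathbf p_c\le-\eta\|\mathbf g_c\|^2$.

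**Step 2.** If $\eta\|\mathbf g_c\|<\kappa\|\mathbf p_c\|$, replace $\mathbf p_c$ by $-\mathbf g_c$.

**Step 3.** Choose $\alpha_c>0$ satisfying (7) and (8).

**Step 4.** Set $\mathbf y_{c+1}=\mathbf y_{c+1}(\alpha_c)$, increase $c$ by one, and return to Step 1.

---

If $\mathbf p_c$ is kept in Step 2, then $-\mathbf g_c^T\mathbf p_c\ge\eta\|\mathbf g_c\|^2\ge\kappa\|\mathbf g_c\|\|\mathbf p_c\|$. The outer inequality also holds for $\mathbf p_c=-\mathbf g_c$. So every direction that reaches Step 3 satisfies

$$-\mathbf g_c^T\mathbf p_c\ge\kappa\|\mathbf g_c\|\,\|\mathbf p_c\|>0. \tag{10}$$

**Remark 1** Step 2 is the safeguard (19) of [14], with $\kappa=\cos\bar\theta_u$. It does not involve the step size, so we place it before the line search. In [14], $\alpha_c$ is the first of the trials $\bar\alpha_c,\gamma\bar\alpha_c,\gamma^2\bar\alpha_c,\dots$ that satisfies both (7) and (8). Step 3 allows this choice and any other Wolfe step size. Hence our analysis covers every sequence generated by [14, Algorithm 1], however $\bar\alpha_c$ is updated. As usual in an asymptotic statement, the stopping tolerance is left out.

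**Remark 2** The analysis does not depend on how Step 1 finds its direction. The modified CG directions of [14] are $\mathbf p_c=-\mathbf g_c+\beta\mathbf p_{c-1}$, with $\beta=\mathbf g_c^T\mathbf u-b\|\mathbf u\|^2\mathbf g_c^T\mathbf p_{c-1}$ and $b>1/4$. Here $\mathbf u$ is a multiple of $\mathbf g_c$ or of $\mathbf g_c-\mathbf g_{c-1}$. With $\mathbf r=(\mathbf g_c^T\mathbf p_{c-1})\mathbf u$, completing the square as Hager and Zhang [6] do gives

$$\mathbf g_c^T\mathbf p_c=-\|\mathbf g_c\|^2+\mathbf g_c^T\mathbf r-b\|\mathbf r\|^2\le-\Big(1-\frac1{4b}\Big)\|\mathbf g_c\|^2 .$$

So these directions are admissible with $\eta=1-1/(4b)$, and they remain so when $\beta$ is replaced by $0$.

## 4 Convergence analysis

In this section, we prove that Algorithm 1 converges. If it stops, $\mathbf y_c$ is a *Z*-eigenvector by (2). We therefore assume that it generates an infinite sequence.

**Theorem 1** *Suppose that $\{\lambda_c\}$ is generated by Algorithm 1. Then it decreases strictly to a finite limit $\lambda^*$.*

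*Proof* By (7) and (10),

$$\lambda_c-\lambda_{c+1}\ge\rho\kappa\|\mathbf g_c\|\cdot\alpha_c\|\mathbf p_c\|>0, \tag{11}$$

and $f$ is bounded on the sphere. □

The next result contains [14, Theorem 4].

**Theorem 2** *Suppose that $\{\mathbf y_c\}$ is generated by Algorithm 1. Then $\sum_c\|\mathbf g_c\|^2<\infty$, and in particular $\lim_{c\to\infty}\|\mathbf g(\mathbf y_c)\|=0$. The sequence has an accumulation point, and each accumulation point is a Z-eigenvector of $\mathcal L_C$ associated with $\lambda^*$.*

*Proof* Let $\alpha>0$ satisfy (8). Using (10), then (8), then (3) and (6), we get

$$(1-\bar\sigma)\kappa\|\mathbf g_c\|\|\mathbf p_c\|\le(\bar\sigma-1)\mathbf g_c^T\mathbf p_c\le\big(\mathbf g(\mathbf y_{c+1}(\alpha))-\mathbf g_c\big)^T\mathbf p_c\le2L\alpha\|\mathbf p_c\|^2. \tag{12}$$

Hence $\alpha_c\|\mathbf p_c\|\ge\delta\|\mathbf g_c\|$, where $\delta=(1-\bar\sigma)\kappa/(2L)$. Inserting this in (11) and summing gives

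$$\rho\kappa\delta\sum_{c=1}^\infty\|\mathbf g_c\|^2\le\sum_{c=1}^\infty(\lambda_c-\lambda_{c+1})=\lambda_1-\lambda^*. \tag{13}$$

Since the sphere is compact, an accumulation point exists. By continuity, any such point $\mathbf y^*$ has $\mathbf g(\mathbf y^*)=\mathbf 0$ and $f(\mathbf y^*)=\lambda^*$. Then (2) gives $\mathcal L_C(\mathbf y^*)^{k-1}=\lambda^*\mathbf y^*$. □

The proof in [14] assumes that $\alpha_c/\gamma$ violates (7) once $\alpha_c$ is small, which is a property of backtracking on (7) alone. We next treat that line search.

**Theorem 3** *Let $\gamma\in(0,1)$ and $\bar\alpha_c\ge a>0$ for all $c$. Replace Step 3 by the rule $\alpha_c=\gamma^l\bar\alpha_c$, where $l\ge0$ is the least integer for which (7) holds. Then every line search terminates, and the conclusions of Theorems 1 and 2 remain true.*

*Proof* By Lemma 3, no trial in $(0,\xi_c]$ is rejected. So the search terminates, and $\alpha_c\ge\min\{a,\gamma\xi_c\}$. Inequality (12) at $\alpha=\xi_c$ gives $\xi_c\|\mathbf p_c\|\ge\delta\|\mathbf g_c\|$. Steps 1 and 2 give $\|\mathbf p_c\|\ge\min\{\eta,1\}\|\mathbf g_c\|$. Hence

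$$\alpha_c\|\mathbf p_c\|\ge\delta'\|\mathbf g_c\|,\qquad \delta'=\min\{a\eta,\ a,\ \gamma\delta\}.$$

Inequality (11) used only (7) and (10). Thus (13) holds with $\delta'$ in place of $\delta$, and the conclusions follow as before. □

**Remark 3** Both backtracking rules depend on the initial trials not being too small. To see this, take $\mathbf p_c=-\mathbf g_c$.

(i) The last two inequalities of (12) show that (8) forces $\alpha\ge(1-\bar\sigma)/(2L)$. So backtracking on both conditions finds no step if $\bar\alpha_c$ is below this value. Lemma 3 provides a Wolfe step size, but not necessarily one on a prescribed grid.

(ii) The bound $\bar\alpha_c\ge a$ cannot simply be omitted from Theorem 3. Let $M$ be the maximum of $\|\mathbf g\|$ on the sphere, and suppose that $\sum_c\bar\alpha_c\le\|\mathbf g_1\|/(4LM)$. Then (3) and (6) give $\|\mathbf g_c-\mathbf g_1\|\le\|\mathbf g_1\|/2$ for all $c$, so the gradients do not tend to zero.

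The same inequalities give two conclusions not stated in [14]. The second uses the following case of a theorem of Absil et al. [1, Theorem 3.2], which is needed nowhere else. Let $F$ be real analytic on a Euclidean space, and let $\{\mathbf x_c\}$ be a bounded sequence along which $F$ strictly decreases. If, for some $\mu>0$ and all $c$,

$$F(\mathbf x_c)-F(\mathbf x_{c+1})\ge\mu\|\nabla F(\mathbf x_c)\|\,\|\mathbf x_{c+1}-\mathbf x_c\|,$$

then $\{\mathbf x_c\}$ converges. For the Cayley transform, convergence of the iterates was proved in [2].

**Corollary 1** *Under the assumptions of Theorem 2 or Theorem 3, the following hold.*

(i) *For $\epsilon>0$, at most $(\lambda_1-\lambda^*)/(\rho\kappa\delta\epsilon^2)$ indices satisfy $\|\mathbf g_c\|\ge\epsilon$. In the case of Theorem 3, $\delta$ is replaced by $\delta'$.*

(ii) *The whole sequence $\{\mathbf y_c\}$ converges to a Z-eigenvector associated with $\lambda^*$.*

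*Proof* Part (i) follows from (13). For (ii), consider the polynomial $F(\mathbf y)=\big(1+\frac k2(1-\|\mathbf y\|^2)\big)\mathcal L_C\mathbf y^k$. On the sphere, $F=f$ and $\nabla F=\mathbf g$. By (11) and (6), the theorem just quoted applies with $\mu=\rho\kappa/2$. The limit is identified by Theorem 2 or Theorem 3. □

## 5 Conclusion

This paper gave a direct proof of the convergence theorem for the Householder gradient methods of [14]. For safeguarded sufficient descent directions and Wolfe step sizes, the proof consists of the reflection bound (6), the inequality chain (12) and a telescoping sum. The identity (9) supplies the existence of Wolfe step sizes and the extension to Armijo backtracking with initial trials bounded away from zero. The method itself is unchanged, and we refer to [14] for numerical tests on hypergraph partitioning and image segmentation.
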